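# Cournot duopoly games with a farsighted player and diseconomies of scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a duopoly with price $1/Q$ and costs $c_1q_1^\alpha$, $c_2q_2^\beta$, where $\alpha,\beta\ge1$. Firm 1 starts from a positive output no larger than its largest best response and follows the gradient rule at a fixed speed $K$. Firm 2 knows this and chooses any nonnegative outputs. We ask when its long-run average profit can exceed the Stackelberg profit. A speed that prevents this for all $c_2$ is proved to exist if and only if $\alpha(\alpha-1)(\beta-1)\ge\beta$. Quadratic costs lie exactly on this boundary. If the condition fails, then at every speed a sufficiently inefficient rival earns an arbitrarily large multiple of its Stackelberg profit. When both costs are quadratic, $c_1K^2\le1/8$ protects firm 1, and firm 1 can be expelled from the market if and only if $c_1K^2\ge3/2$. When both are linear, the optimal long-run profit is found exactly for all parameters.

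## 1 Models

Two firms sell the same good at the price $1/Q$, where $Q=q_1+q_2$, as in Puu [10]. Their costs are
$$C_1(q_1)=c_1q_1^\alpha,\qquad C_2(q_2)=c_2q_2^\beta,\qquad c_1,c_2>0,\quad \alpha,\beta\ge1 .$$
Write $s=q_2/Q$ for the market share of firm 2, with $s=0$ if $q_2=0$. The profit of firm 2 is $\Pi_2=s-C_2(q_2)$.

Firm 1 is a *gradient player* in the sense of Bischi and Naimzada [2]. In each period it changes its output by $Kq_1\,\partial\Pi_1/\partial q_1$, where $\Pi_1=q_1/Q-C_1(q_1)$ and $K>0$. Since output cannot be negative,
$$q_1(t+1)=\max\Big\{0,\;q_1(t)+K\big[s(t)(1-s(t))-\alpha c_1q_1^\alpha(t)\big]\Big\}.\tag{1}$$
If $q_1$ reaches $0$, it stays there, and we say that firm 1 is *expelled*. A positive best response of firm 1 satisfies
$$s(1-s)=\alpha c_1q_1^\alpha ,\tag{2}$$
so the largest one is $\bar q=(4\alpha c_1)^{-1/\alpha}$. Throughout, $q_1(0)$ is an arbitrary point of $(0,\bar q]$.

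Li [7] matched this player with five types of rivals for $\alpha=\beta=2$ and compared the regions of local stability with those for linear costs; see also [8]. The most sophisticated of the five is the *rational player*.

**Model 1 (GR).** Firm 1 follows (1), and $q_2(t)$ is the best response to $q_1(t)$.

This rival still ignores that its output today moves the output of firm 1 tomorrow. A *farsighted player* takes that into account.

**Model 2 (GF).** Firm 1 follows (1), and firm 2 chooses any sequence $q_2(t)\ge0$. Its optimal long-run profit is
$$V=\sup_{q_2(\cdot)}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\Pi_2(t).$$

The benchmark for $V$ is the profit of a Stackelberg leader. Put
$$\gamma=1-\frac1\alpha,\qquad k=\beta+\frac\beta\alpha,\qquad g=c_2(\alpha c_1)^{-\beta/\alpha}.$$
By (2), holding the share $s$ against a best-responding firm 1 costs firm 2
$$H(s)=g\,s^k(1-s)^{-\beta\gamma}.$$
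Hence the Stackelberg profit is
$$V_S=\max_s\,[s-H(s)].$$
Here $s\in[0,1)$ if $\alpha>1$. If $\alpha=1$ we include $s=1$, which corresponds to the limit output $q_2=1/c_1$. The function $H$ is strictly convex and $H'(0)=0$. So the maximizer $m>0$ is unique, and $0<V_S<1$.

We call firm 1 *manipulable* if $V>V_S$. Fisher [5] found that increasing marginal costs stabilize an oligopoly, and [7] pursues this effect for gradient players. We ask whether diseconomies of scale also protect a gradient player from manipulation, and how strong they must be.

The closest earlier work is by Schipper [11], who studied the optimal control of a myopic best responder and found a Cournot duopoly where the optimal control involves a cycle. For finite games, Deng, Schneider and Sivan [3] showed that mean-based learners can be exploited beyond the Stackelberg value, while learners without swap regret cannot. Overman [9] gave conditions for a constant strategy to be optimal against a continuous-time learner in rank-one games.

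For gradient ascent both outcomes occur. Kumar, Schneider and Sivan [6] proved that in first-price auctions it limits the seller's excess revenue over $T$ rounds to $O(\sqrt T)$. Fikioris, Sivan and Tardos [4, Appendix C] gave a $3\times3$ game in which it is manipulable. None of these results covers Model GF. Below we locate the exact boundary between the two outcomes, uniformly in the rival's cost coefficient. The speed is fixed, and at the safe speeds we give, the total excess profit is bounded independently of $T$.

## 2 Long-Run Profits

Our upper bounds compare $\Pi_2-V_S$ with the increment of a function of $q_1$. This device is the storage function of control theory [1], and a potential function plays the same role in [6]. The lower bounds come from explicit production plans.

### 2.1 Model GF with power costs

For $q_1>0$, let
$$D=\frac{s(1-s)}{\alpha c_1q_1^\alpha}$$
be the ratio of marginal revenue to marginal cost of firm 1. Substituting $q_2=q_1s/(1-s)$ gives the identity
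$$H(s)=C_2(q_2)\,D^{\beta/\alpha}.\tag{3}$$
Define
$$\kappa=\frac m{H(m)},\qquad r=\frac{\beta}{\alpha(\kappa-1)},\qquad r_0=\frac{\beta}{\alpha(k-1)}=\frac{\beta}{\alpha\beta+\beta-\alpha}.$$

**Lemma 1.** *We have $0<r\le r_0\le1$, and $r<1$ if $(\alpha,\beta)\ne(1,1)$. For all $q_1>0$ and $q_2\ge0$,*
$$\Pi_2\le V_SD^r-m\Delta,\tag{4}$$
*where $u=C_2(q_2)/H(m)$ and*
$$\Delta=\tfrac1\kappa u+\big(1-\tfrac1\kappa\big)D^r-u^{1/\kappa}(D^r)^{1-1/\kappa}\ge0 .$$

*Proof.* We first show that $\kappa\ge k$ and
$$H(s)\ge H(m)(s/m)^\kappa.\tag{5}$$
If $m<1$, then $H'(m)=1$, so
$$\kappa=\frac{mH'(m)}{H(m)}=k+\frac{\beta\gamma m}{1-m}.$$
The function $\ln H$ is convex in $\ln s$, and (5) is its tangent inequality at $m$. If $m=1$, then $\alpha=1$, $H(s)=gs^k$ and $gk=H'(1)\le1$. Thus $\kappa=1/g\ge k$, and (5) holds again.

It follows that $r\le r_0$, strictly if $\alpha>1$. Also $r_0\le1$, strictly if $\beta>1$.

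By (3) and (5),
$$s\le m\,u^{1/\kappa}D^{\beta/(\alpha\kappa)}=m\,u^{1/\kappa}(D^r)^{1-1/\kappa}.$$
Since $mu/\kappa=C_2(q_2)$ and $m(1-1/\kappa)=V_S$, this is (4). The weighted inequality of arithmetic and geometric means gives $\Delta\ge0$. ∎

So firm 2 earns more than $V_S$ only when $D>1$, that is, when firm 1 expands. The next two lemmas weigh such gains against the losses needed to make firm 1 contract again.

**Lemma 2.** *Let $0<\omega<1$, $0\le\tau\le1$ and $D,w\ge0$. Suppose that*
$$w\max\{1,D^\omega\}\le\tfrac\tau2\min\{\omega,1-\omega\}.$$
*Then $N=D-1-(D^\omega-1)/\omega$ is nonnegative, and*
$$\frac{D^\omega-1}{\omega}\le\frac{D-1}{1+w(D-1)}-\frac{(1-\tau)N}{\max\{1,D\}}.$$

*Proof.* Put $b=1/\omega$, $v=D^\omega$ and $M=\max\{1,v\}$, so that $N=v^b-1-b(v-1)$. We claim that
$$N\ge\frac{\min\{1,b-1\}}{2M}(v-1)(v^b-1)\ge0.\tag{6}$$
If $b\le2$, Taylor's formula gives $N\ge\frac12b(b-1)M^{b-2}(v-1)^2$. The mean value theorem gives $|v^b-1|\le bM^{b-1}|v-1|$, and (6) follows.

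If $b\ge2$, Bernoulli's inequality gives $v^b-1\ge\frac b2(v^2-1)$, that is, $b(v-1)\le2(v^b-1)/(v+1)$. Hence $N\ge(v-1)(v^b-1)/(v+1)$, and (6) follows again.

The hypothesis and (6) imply $wb(v-1)(D-1)\le\tau N$. As $w\le1/4$, we have $0<1+w(D-1)\le\max\{1,D\}$. Therefore
$$\frac{D-1}{1+w(D-1)}-b(v-1)=\frac{N-wb(v-1)(D-1)}{1+w(D-1)}\ge\frac{(1-\tau)N}{\max\{1,D\}}.\qquad∎$$

Now set
$$\nu=\max\{1,\alpha-1\},\qquad W=K\alpha c_1q_1^{\alpha-1},\qquad w=\nu W,\qquad\Phi(q)=\int_{\bar q}^{q}\frac{dx}{K\alpha c_1x^\alpha}.$$

**Lemma 3.** *Suppose that $K\le\bar q/\nu$. Then $V\ge V_S$. Moreover, under any plan of firm 2, we have $q_1(t)\in(0,\bar q]$ in every period, and*
$$w\max\{1,D^\gamma\}\le\frac{\nu K}{4\bar q},\tag{7}$$
$$\Phi(q_1(t+1))-\Phi(q_1(t))\ge\frac{D-1}{1+w(D-1)},\tag{8}$$
*where $w$ and $D$ are evaluated at period $t$.*

*Proof.* For $q_1\le\bar q$ we have $W\le K/(4\bar q)\le1/(4\nu)$. Since $\alpha\le2\nu$, also $\alpha W\le1/2$. So $q-K\alpha c_1q^\alpha$ is positive and increasing on $(0,\bar q]$, with value $\bar q-K/4$ at $\bar q$. As $s(1-s)\le1/4$, the interval $(0,\bar q]$ is invariant under (1).

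Suppose that firm 2 keeps its share at a constant $s\in(0,1)$. Then (1) is an increasing map that moves $q_1$ toward the solution of (2). Hence $q_1(t)$ converges to that solution, and $\Pi_2(t)\to s-H(s)$. This gives $V\ge V_S$.

Inequality (7) holds because both $q_1$ and $q_1D^{1/\alpha}$ are at most $\bar q$.

For (8), write $q_1(t+1)=q_1(t)(1+\eta)$, where $\eta=W(D-1)\ge-1/(4\nu)$. The increment of $\Phi$ equals $W^{-1}\int_1^{1+\eta}x^{-\alpha}dx$. It suffices to show that the integral is at least $\eta/(1+\nu\eta)$. For $\alpha\le2$, it is at least $\int_1^{1+\eta}x^{-2}dx=\eta/(1+\eta)$, for either sign of $\eta$. For $\alpha\ge2$, it equals $[1-(1+\eta)^{-\nu}]/\nu$, and we use $(1+\eta)^\nu\ge1+\nu\eta>0$. ∎

Lemma 1 involves an exponent of at most $r_0$, whereas (7) controls the exponent $\gamma$. Clearing denominators shows that $r_0\le\gamma$ is equivalent to $R_{GF}\ge0$, where
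$$R_{GF}=\alpha(\alpha-1)(\beta-1)-\beta .$$

**Theorem 1.** *For Model GF, suppose that one of the following holds.*

*(a) $(\alpha,\beta)\ne(1,1)$ and $K\le K_1$, where*
$$K_1=\frac{2\bar q}{\nu}\min\{r,1-r\}\,V_S^{\max\{0,\,1-\gamma/r\}}>0.$$

*(b) $R_{GF}\ge0$ and $K\le K_0$, where*
$$K_0=\frac{2\bar q}{\alpha}\min\Big\{\alpha-1,\frac1{\alpha-1}\Big\}>0$$
*depends only on the cost function of firm 1.*

*Then $V=V_S$, and for every plan of firm 2 and every $T$,*
$$\sum_{t<T}\big(\Pi_2(t)-V_S\big)\le rV_S\,|\Phi(q_1(0))|.\tag{9}$$
*If $R_{GF}\ge0$ and $K<K_0$, then under every plan either $(q_1(t),q_2(t))$ converges to the Stackelberg outputs, or the sum in (9) tends to $-\infty$.*

*Proof.* Note that $K_0=(2\bar q/\nu)\min\{\gamma,1-\gamma\}$. In both cases $K\le\bar q/\nu$, so Lemma 3 applies. Since $\Phi\le0$ on $(0,\bar q]$, both (9) and $V=V_S$ will follow from
$$\Pi_2(t)-V_S\le rV_S\big[\Phi(q_1(t+1))-\Phi(q_1(t))\big].\tag{10}$$

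In case (a), put $Z=V_S^{-1/r}>1$ and $\tilde D=\min\{D,Z\}$. Lemma 1 and the bound $\Pi_2\le1$ give $\Pi_2\le V_S\tilde D^r$. By (7),
$$w\max\{1,\tilde D^r\}\le\frac{\nu K}{4\bar q}Z^{\max\{0,r-\gamma\}}\le\frac12\min\{r,1-r\}.$$
Lemma 2, applied to $\tilde D$ with $\omega=r$ and $\tau=1$, yields
$$\frac{\Pi_2-V_S}{rV_S}\le\frac{\tilde D^r-1}{r}\le\frac{\tilde D-1}{1+w(\tilde D-1)}\le\frac{D-1}{1+w(D-1)}.$$
Together with (8), this proves (10).

In case (b), we have $r\le r_0\le\gamma$, and therefore $(D^r-1)/r\le(D^\gamma-1)/\gamma$. By (7), Lemma 2 applies with $\omega=\gamma$ and $\tau=K/K_0$. Combining it with (4) and (8), we obtain (10) with the nonnegative quantity
$$m\Delta+\frac{rV_S(1-\tau)N}{\max\{1,D\}}\tag{11}$$
subtracted from its right side.

Finally, let $\tau<1$ and suppose that the sum in (9) does not tend to $-\infty$. Then (11) is summable over $t$, so it tends to $0$. The continuous function $N/\max\{1,D\}$ vanishes only at $D=1$ and tends to $1$ as $D\to\infty$. Thus $D\to1$, and then $\Delta\to0$ forces $u\to1$. So $C_2(q_2(t))\to H(m)$, and $s(t)\to m$ by (3). These two limits give the convergence of both outputs. ∎

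The speed $K_1$ depends on the rival's cost. The next theorem shows that this is unavoidable when $R_{GF}<0$.

**Theorem 2.** *For Model GF, suppose that $R_{GF}<0$ and fix $c_1$. For every $K>0$,*
$$V/V_S\to\infty\qquad\text{as }c_2\to\infty .$$
*If in addition $\alpha,\beta>1$, put*
$$\lambda=\frac{-R_{GF}}{\beta(\alpha\beta+\beta-\alpha)}>0 .$$
*There are $A_1,A_2>0$, depending only on $\alpha,\beta,c_1$, such that for all large $c_2$, firm 1 is not manipulable if $K\le A_1c_2^{-\lambda}$ and is manipulable if $K\ge A_2c_2^{-\lambda}$.*

*Proof.* Let $c_2\to\infty$. From $gkm^{k-1}\le H'(m)\le1$ we get $m\to0$, and hence $\kappa\to k$ and $r\to r_0$. The relation $H(m)=m/\kappa$ then gives $m\sim(gk)^{-1/(k-1)}$. Consequently,
$$V_S=m(1-1/\kappa)\sim\text{const}\cdot c_2^{-1/(k-1)}.\tag{12}$$

Let firm 2 repeat the following cycle: produce nothing for $n$ periods, then produce $y=(4c_2)^{-1/\beta}$ once. If the idle periods always bring $q_1$ down to at most $y$, each active period earns at least $1/2-1/4$. In that case
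$$V\ge\frac1{4(n+1)}.\tag{13}$$

Suppose that $\alpha=1$. Then $q_1(t)\le\max\{\bar q,K/4\}$ for all $t$, and an idle period multiplies $q_1$ by $\max\{0,1-c_1K\}$. So $n=O(\ln c_2)$ suffices, and $V/V_S\to\infty$ by (12) and (13).

Suppose that $\alpha>1$. An idle period either leaves firm 1 at zero, or $W<1$ and
$$q_1(t+1)^{1-\alpha}=q_1(t)^{1-\alpha}(1-W)^{1-\alpha}\ge q_1(t)^{1-\alpha}+\alpha(\alpha-1)c_1K .$$
Whatever the output at the start of the cycle, it therefore suffices to take
$$n=\Big\lceil\frac{(4c_2)^{(\alpha-1)/\beta}}{\alpha(\alpha-1)c_1K}\Big\rceil .$$
Direct computation gives $\frac1{k-1}-\frac{\alpha-1}\beta=\lambda$, with $\lambda>0$ defined by the formula in the theorem also when $\beta=1$. By (12) and (13), for large $c_2$,
$$\frac{V_S}V\le8V_S+\frac{A}{K}\,c_2^{-\lambda},$$
where $A$ depends only on $\alpha,\beta,c_1$. This proves that $V/V_S\to\infty$, and it provides $A_2=2A$.

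If also $\beta>1$, then $\min\{r,1-r\}\to\min\{r_0,1-r_0\}>0$. Since $r\le r_0$, $\gamma<r_0$ and $V_S<1$, the speed $K_1$ is at least a constant multiple of $V_S^{1-\gamma/r_0}$ for large $c_2$. As $(1-\gamma/r_0)/(k-1)=\lambda$, Theorem 1(a) and (12) provide $A_1$. ∎

Theorems 1 and 2 together answer the question of Section 1.

**Proposition 1.** *For Model GF, fix $\alpha,\beta,c_1$. There is a speed $K>0$ at which firm 1 is not manipulable for any $c_2>0$ if and only if*
$$\alpha(\alpha-1)(\beta-1)\ge\beta .$$
*For $\alpha=\beta$, this means $\alpha\ge2$. For $\alpha\le(1+\sqrt5)/2$, it fails for every $\beta$.*

*Proof.* The equivalence follows from Theorems 1(b) and 2. If $\alpha=\beta$, then $R_{GF}=\alpha^2(\alpha-2)$. If $\alpha(\alpha-1)\le1$, then $R_{GF}\le-1$. ∎

### 2.2 Model GF with quadratic costs

Let $\alpha=\beta=2$, as in [7]. In terms of $x=2c_1Kq_1$ and $a=2c_1K^2$, rule (1) becomes
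$$x(t+1)=\max\big\{0,\;x(t)(1-x(t))+a\,s(t)(1-s(t))\big\},\qquad0<x(0)\le\sqrt a/2 .$$
As long as $x>0$, firm 2 can give $s(1-s)$ any value in $[0,1/4]$.

**Theorem 3.** *For Model GF with $\alpha=\beta=2$, the following hold.*

*(a) If $c_1K^2\le1/8$, then $V=V_S$ for every $c_2$.*

*(b) If $c_1K^2>25/36$ and $c_2=160c_1/13$, a plan of period two earns more than $V_S$.*

*(c) Let $c_2$ be arbitrary. If $c_1K^2\ge3/2$, firm 1 can be expelled within three periods, and $V=1$. If $c_1K^2<3/2$, it cannot be expelled, and $V<1$.*

*Proof.* Part (a) is Theorem 1(b), since $K_0=(8c_1)^{-1/2}$.

In (b), $H(s)=\frac{80}{13}s^3/(1-s)$. Thus $m=1/5$ and $V_S=9/65$. Let firm 2 alternate between the outputs $0$ and $1/(12c_1K)$. After an idle period $x\le1/4$, that is, $q_1\le1/(8c_1K)$. So the share in each active period is at least $2/5$, and the average profit is at least
$$\frac15-\frac5{117\,c_1K^2}>\frac9{65}.$$

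For (c), first let $a\ge3$. If $x(0)\ge1$, one idle period expels firm 1. Otherwise firm 2 proceeds in three steps.

1. It chooses $s(1-s)=\big[\tfrac12-x(0)(1-x(0))\big]/a\in(0,1/6]$, which gives $x(1)=1/2$.
2. It chooses $s=1/2$, which gives $x(2)=(1+a)/4\ge1$.
3. It stays idle, which gives $x(3)=0$.

From then on any constant $q_2>0$ earns $1-c_2q_2^2$. Hence $V=1$.

Now let $a<3$ and put $X=(1+a)/4<1$. Since $\sqrt a/2\le X$, induction gives $0<x(t)\le X$ for all $t$. Moreover,
$$\frac{x(t+1)}{x(t)}=1-x+\frac{Kq_2}{Q^2}\ge1-X+\frac{Kq_2}{Q^2}.$$
Choose $\varepsilon\in(0,1/2]$ with $K\sqrt{c_2}/(4\sqrt\varepsilon)\ge1/(1-X)$. In a period with $\Pi_2\ge1-\varepsilon$, we have $s\ge1/2$ and $q_2\le\sqrt{\varepsilon/c_2}$. As $q_2/Q^2=s^2/q_2$, such a period multiplies $x$ by at least $1/(1-X)$. Any other period multiplies $x$ by at least $1-X$. Because $x$ is bounded, periods of the first kind have upper density at most $1/2$. Thus $V\le1-\varepsilon/2$. ∎

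The best constant in (a) lies between $1/8$ and $25/36$. We have not determined it.

Local stability in Model GR does not reveal these effects. The stability condition of [7, Theorem 1] can be rewritten as
$$32c_1^2c_2K^2(2c_1K^2-3)<(9c_1-c_2)^2 .$$
It holds for all $c_2$ exactly when $c_1K^2<3/2$, which is the threshold in (c). So for $25/36<c_1K^2<3/2$, every myopic rational rival leaves the Nash equilibrium locally stable, while some farsighted rival prefers a cycle to any steady state. For $c_1=c_2=c$ and $3/2\le cK^2<2$, the equilibrium of Model GR is locally stable, yet a farsighted rival can expel firm 1.

### 2.3 Model GF with linear costs

The case $\alpha=\beta=1$ is the one excluded from Theorem 1(a). Here $H(s)=(c_2/c_1)s^2$. If $c_1K\ge1$, one idle period expels firm 1, and $V=1$. Assume therefore that $c_1K<1$, and put
$$\ell=-\ln(1-c_1K),\qquad f(z)=\frac1{e^z-1},\qquad B=c_2Ke^\ell=\frac{c_2}{c_1}(e^\ell-1).$$
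The function $f$ is convex and decreasing on $(0,\infty)$. The interval $(0,\bar q]$ is invariant, and (1) reads
$$\ln q_1(t+1)-\ln q_1(t)=z(t)-\ell,\qquad z=\ln\big(1+Ke^\ell q_2/Q^2\big).\tag{14}$$

**Theorem 4.** *For Model GF with $\alpha=\beta=1$ and $c_1K<1$,*
$$V=\max_{0<\theta\le1}J(\theta),\qquad J(\theta)=\theta\left[1-\frac{c_2}{c_1}\cdot\frac{e^\ell-1}{e^{\ell/\theta}-1}\right].$$
*Firm 1 is manipulable if and only if*
$$\frac{c_1}{c_2}<1+\frac{\ell}{c_1K}.$$

*Proof.* Note that $J(\theta)=\theta[1-Bf(\ell/\theta)]$. It is positive for small $\theta$ and tends to $0$ as $\theta\to0$, so its maximum exists and is positive.

*Upper bound.* By (14), $\sum_{t<T}z(t)\le T\ell_T$, where
$$\ell_T=\ell+T^{-1}\ln(\bar q/q_1(0)).$$
In an active period $q_2/Q^2=s^2/q_2$. Hence
$$c_2q_2=Bs^2f(z)\ge Bs\,f(z/s),$$
because $s(e^{z/s}-1)\ge e^z-1$ by convexity. Let $\theta_T=T^{-1}\sum_{t<T}s(t)$. Jensen's inequality over the active periods, with weights $s(t)$, gives
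$$\frac1T\sum_{t<T}\Pi_2(t)\le\theta_T\big[1-Bf(\ell_T/\theta_T)\big].$$
The right side, read as $0$ when $\theta_T=0$, is continuous in $(\theta_T,\ell_T)\in[0,1]\times(0,\infty)$. Since $\ell_T\to\ell$, we obtain $V\le\max J$.

*Lower bound.* Fix $\theta\in(0,1)$ with $J(\theta)>0$, and put $y=Ke^\ell f(\ell/\theta)$. When $q_2=y$, we have $z\le\ell/\theta$, and $z\to\ell/\theta>\ell$ as $q_1\to0$. Take $\varepsilon>0$ so small that $z\ge\ell$ whenever $q_2=y$ and $q_1\le\varepsilon$.

Let firm 2 produce $y$ if $q_1(t)\le\varepsilon$, and nothing otherwise. Then $q_1(t)\ge\min\{q_1(0),e^{-\ell}\varepsilon\}$ for all $t$. By (14), $\sum_{t<T}z(t)\ge T\ell-O(1)$. Since $z=0$ in idle periods, the active periods have lower density at least $\theta$. Each earns at least $y/(y+\varepsilon)-c_2y$, which is positive for small $\varepsilon$. Letting $\varepsilon\to0$ gives $V\ge\theta(1-c_2y)=J(\theta)$. By continuity of $J$, $V\ge\max J$.

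*The criterion.* Strict convexity of the exponential gives $J(\theta)>\theta-H(\theta)$ for $0<\theta<1$, while $J(1)=1-H(1)$. In particular $V\ge V_S$. The function $J$ is concave because $f$ is convex, and
$$J'(1)=1-\frac{c_2}{c_1}\Big(1+\frac\ell{c_1K}\Big).$$
If $J'(1)\ge0$, then $V=J(1)\le V_S$. If $J'(1)<0$, then $V>J(1)$. In that case $V>\theta-H(\theta)$ for every $\theta\in(0,1]$, and so $V>V_S$. ∎

Since $\ell>c_1K$, firm 1 is manipulable at every speed whenever $c_1\le2c_2$. The nearly optimal plan keeps firm 1 close to zero output, while firm 2 alternates between serving almost the whole market and producing nothing.

The final comparison is a strategic counterpart of the effect found by Fisher [5].

**Proposition 2.** *For Model GF, let $c_1=c_2=c$. If both costs are linear, firm 2 can earn more than its Nash profit $1/4$ at every speed $K>0$. If both are quadratic and $cK^2<1/8$, its optimal long-run profit is the Nash profit $3/8$. In the latter case, the outputs converge to the Nash equilibrium under every plan whose total shortfall from this profit stays bounded.*

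*Proof.* In both cases $H'(1/2)=1$, so $m=1/2$. The two Stackelberg outputs are therefore equal, and by symmetry they form the Nash equilibrium. The profit $V_S$ equals $1/4$ and $3/8$, respectively. The linear case follows from Theorem 4, together with $V=1$ for $cK\ge1$. The quadratic case follows from Theorem 1. ∎
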